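# On the Capacity of Time-Varying Gaussian ISI Channels Before and Beyond Saturation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the real Gaussian intersymbol interference (ISI) channel whose $i$-th tap varies, under an unknown law, within distance $r_i$ of a known centre $c_i$. Moshksar gave a lower bound on its capacity that saturates in the input power $P$. We improve that bound and prove converses that match our lower bounds as the radii shrink. Let $r_s=\sum_i r_i$ and let $\alpha$ be the least modulus of the nominal frequency response. If $0<r_s\le\alpha/2$, the capacity loss equals a function of $\sqrt P\,(r_0,\dots,r_k)$ alone, up to an error of at most $(r_s/\alpha)(3+r_s\sqrt P)$ nats. Next, suppose that the first and last centres are nonzero, that $r_i=\varepsilon\rho_i$ with fixed $\rho_i>0$, and that $P=\varepsilon^{-p}$ with fixed $p>2$. We show that the capacity minus $\log(1/\varepsilon)$ converges as $\varepsilon\to0$, and we give a variational formula for the limit. The limit is constant up to a finite threshold $p^*\ge4$ and then increases without bound. Thus, in this regime, the capacity does saturate, but only over a limited range of powers.

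## I. Introduction

### A. Summary of prior art

Water-filling gives the capacity $C_0^*$ of a Gaussian ISI channel with known, fixed taps [2]. Moshksar [1] introduced the model in which only an interval is known for each tap. His main theorem is a lower bound $C^*_{LB}$ on the capacity $C^*$, obtained with Gaussian codebooks and a typicality decoder. The bound stops growing at a power $P_{sat}$ of order $1/\sum_i r_i^2$. His converse shows saturation for codes whose symbols all have magnitude at least a fixed multiple of $\sqrt P$. It leaves the behaviour of the capacity open, and [1, Sec. VI] asks whether zero symbols can overcome saturation.

Most related work assumes a known fading law. Médard [3] and Lapidoth and Shamai [4] studied the limits that channel uncertainty places on Gaussian signalling. Orellana et al. [5] recently bounded the capacity of a known matrix channel perturbed through one Gaussian parameter. Our Proposition 1 uses the same standard entropy decomposition as their Gaussian bound.

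For a fixed regular fading law, capacity grows like $\log\log P$. This is due to Lapidoth and Moser [6] for flat fading and to Koch and Lapidoth [7] for finitely many paths. For slowly varying Gauss–Markov flat fading, Etkin and Tse [8] identified an intermediate regime in which the leading term of the capacity is set by the innovation rate. None of these results determines the constant term of the capacity in the model of [1].

### B. Summary of contributions

We ask the following question:

*When the radii are small, what is the capacity up to a vanishing error?*

Theorem 1 answers it for $P=o(r_s^{-4})$ when the nominal response has no spectral null. This range extends well beyond $P_{sat}$. Theorem 2 answers it for $r_i=\varepsilon\rho_i$ and $P=\varepsilon^{-p}$, for every fixed $p>2$, when $c_0c_k\ne0$ and all $\rho_i>0$. Proposition 1 gives a simple bound that is at least $C^*_{LB}$ whenever the latter applies. All our rates are achieved by deterministic codes that work for every admissible tap sequence.

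In the numerical example of [1], the bound on the capacity loss for $P\le P_{sat}$ falls from $1.76$ bits to $0.39$ bit, and our upper and lower bounds differ by less than $0.06$ bit.

Beyond saturation, our inputs rise and fall geometrically in amplitude. The idea of rising amplitudes separated by zeros comes from [7]. Here we also use falling stretches, read each stretch at its own lag, and show that the result is asymptotically optimal. The rates involve products of roots of the nominal transfer polynomial. The same products occur in Widom's formula and in the theory of banded Toeplitz minors [10], [11].

Section II states the theorems and Section III explores them. Sections IV and V prove the two halves of Theorem 2, and Section VI concludes. Appendix A states the standard results (F1)–(F5) that we use. The remaining proofs are in Appendices B–F.

### C. Notations

Logarithms are natural. We write $a^+=\max\{a,0\}$, $[n]=\{1,\dots,n\}$ and
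$$x_{[t]}=(x_t,x_{t-1},\dots,x_{t-k}).$$
The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The submatrix of $H$ with rows $S$ and columns $T$ is $H[S,T]$, and an empty determinant equals one.

Differential entropy, its rate for a stationary process, and discrete entropy are denoted by $h$, $\bar h$ and $\mathsf H$. The Mahler measure of a polynomial $g$ is
$$M(g)=\exp\Big(\frac1{2\pi}\int_0^{2\pi}\log|g(e^{\sqrt{-1}\,\omega})|\,d\omega\Big).$$
To *stationarize* a random block means to concatenate independent copies and apply a uniform random shift. The resulting entropy rate is the block entropy divided by the block length. The letter $K$ denotes constants that may change from line to line.

## II. System model and summary of results

Let $k\ge1$ and $m=n+k$. A codeword $x\in\mathbb R^n$, extended by zeros, produces
$$y_t=\sum_{i=0}^k(c_i+\Delta_{t,i})x_{t-i}+z_t,\qquad t\in[m],\qquad|\Delta_{t,i}|\le r_i.\tag{1}$$
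The $z_t$ are independent standard Gaussians. The array $\Delta$, the noise and the message are independent. We write (1) as $y=Hx+z$. The set of admissible matrices is $\mathcal H$, and $H_c$ is the matrix with $\Delta=0$.

A code is deterministic, has $\lceil e^{nR}\rceil$ equiprobable messages, and satisfies $\mathbb E\|x\|^2\le nP$. The rate $R$ is achievable if the average error probability tends to zero uniformly over all laws of $\Delta$. The supremum of achievable rates is $C^*$. Our converses use independent, identically distributed (i.i.d.) vectors $\Delta_t$, and they remain valid if that law is revealed to both ends.

Put $f(D)=\sum_ic_iD^i$, $M=M(f)$ and $r_s=\sum_ir_i$. Let $\alpha$ and $\beta$ be the minimum and maximum of $|f|$ on the unit circle.

For a nonnegative vector $a$, let $\mathcal P(a)$ be the set of laws on $\prod_i[-a_i,a_i]$, with the weak topology. For $\Delta\sim\mu$ and $u\in\mathbb R^{k+1}$, put
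$$g_\mu(u)=h(\langle\Delta,u\rangle+z_1)-h(z_1).$$
Define the *loss function*
$$L(a)=\max_{\mu\in\mathcal P(a)}\ \inf_\xi\Big\{\tfrac12\log(2\pi e)-\bar h(\xi)+\mathbb E\,g_\mu(\xi_{[0]})\Big\},\tag{2}$$
where $\xi$ ranges over stationary processes with finite entropy rate and $\mathbb E\xi_0^2\le1$. This function does not involve the centres.

**Theorem 1.** *If $0<r_s\le\alpha/2$, then for every $P>0$,*
$$-\frac{2r_s}{\alpha}\ \le\ C^*-\big(C_0^*-L(\sqrt P\,r)\big)\ \le\ \frac{r_s}{\alpha}\big(3+r_s\sqrt P\big).\tag{3}$$

*Proof.* See Appendix C. ∎

For the second theorem, assume $c_0c_k\ne0$ and fix a vector $\rho$ with positive entries. Write
$$f(D)=c_0\prod_{l=1}^k(1-\zeta_lD),\qquad|\zeta_1|\ge\dots\ge|\zeta_k|,\qquad M_j=|c_0\zeta_1\cdots\zeta_j|.$$
Then $M_0=|c_0|$ and $M_k=|c_k|$. By Jensen's formula, $\max_jM_j=M$.

Let $\mathcal D\subset\mathcal P(\rho)$ consist of the laws whose density is continuous on all of $\mathbb R^{k+1}$. For $\mu\in\mathcal D$ and $u\ne0$, put $G_\mu(u)=h(\langle\Delta,u\rangle)$.

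A *ramp* is a pair $(s,\xi)$, where $s\ne0$ and $\xi$ is a stationary process with finite entropy rate and with $\log|\xi_0|$ bounded. It describes the input $x_t=e^{st}\xi_t$. Define
$$\varphi_\mu(s,\xi)=\bar h(\xi)-\mathbb E\,G_\mu(\xi_0,e^{-s}\xi_{-1},\dots,e^{-ks}\xi_{-k}),$$
$$\psi_\mu(\theta)=\sup_{(s,\xi)}\{\varphi_\mu(s,\xi)-\theta s\},$$
and, for $0\le b<1$,
$$\Phi(b)=\inf_{\mu\in\mathcal D}\ \inf_{\theta\in\mathbb R}\ \max_{0\le j\le k}\big\{\log M_j+\psi_\mu(\theta+jb)\big\}.\tag{4}$$
Lemma 4 expresses $\psi_\mu$ as the growth rate of explicit integrals. For $k=1$ it reduces to the single integral (8).

**Theorem 2.** *Let $c_0c_k\ne0$ and $\rho_i>0$ for all $i$. Fix $p>2$, and let $r=\varepsilon\rho$ and $P=\varepsilon^{-p}$. Then*
$$\lim_{\varepsilon\to0}\Big(C^*-\log\frac1\varepsilon\Big)=\Phi(b),\qquad b=\frac{(p-4)^+}{p-2}.\tag{5}$$

*Proof.* See Sections IV and V. ∎

Theorem 2 allows spectral nulls and repeated roots.

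## III. Exploring the bounds in Theorems 1 and 2

### A. Before saturation

For covariance matrices with $\operatorname{tr}\Sigma_n\le nP$, the bound of [1, Thm. 1] is
$$C^*_{LB}=\liminf_{n\to\infty}\Big\{\frac1{2n}\log\det(I+H_c\Sigma_nH_c^T)-\log\Big(1+\frac{(k+1)\|r\|^2\operatorname{tr}\Sigma_n}{m+n}\Big)-\delta_n\Big\}.$$
Here $\delta_n\ge-\frac12\log(1-\phi_n)$, and one of the hypotheses is that
$$\phi_n:=\frac{r_s(r_s+2\beta)\lambda_{\max}(\Sigma_n)}{1+\alpha^2\lambda_{\min}(\Sigma_n)}<1.$$

**Proposition 1.** *For all $c,r,P,n$ and every covariance matrix with $\operatorname{tr}\Sigma_n\le nP$,*
$$C^*\ge\frac1{2m}\min_{H\in\mathcal H}\log\det(I+H\Sigma_nH^T)-\frac12\log\Big(1+\frac{r_s^2\operatorname{tr}\Sigma_n}{m}\Big).\tag{6}$$
*Under the hypotheses of [1, Thm. 1], the lower limit of the right side is at least $C^*_{LB}$.*

*Proof.* See Appendix C. ∎

The Gaussian maximum-entropy bound, together with the choice of a white Gaussian $\xi$ in (2), gives
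$$0\le L(a)\le\tfrac12\log(1+\|a\|^2).\tag{7}$$
The saturation power of [1] satisfies $P_{sat}\le2/((k+1)\|r\|^2)$. Theorem 1 therefore yields the following.

**Corollary 1.** *If $0<r_s\le\alpha/2$ and $P\le P_{sat}$, then*
$$C_0^*-C^*\le\frac12\log\frac{k+3}{k+1}+\frac{2r_s}\alpha.$$

The example in [1] has $c=(1,0.5,0.5)$, $r_i=0.001$ and $\alpha\approx0.4677$. Corollary 1 bounds the loss by $0.39$ bit, against $1.7621$ bits in [1]. For $P\le P_{sat}$ we have $r_s\sqrt P\le\sqrt2$, so the two ends of (3) differ by less than $0.06$ bit.

### B. Beyond saturation

**Proposition 2.** *The function $\Phi$ is finite, convex, continuous and nondecreasing on $[0,1)$, and $\Phi(b)=\log\frac1{1-b}+O(1)$. The infimum in (4) may be restricted to $0<\theta<k(1-b)$.*

*Proof.* See Appendix F. ∎

A convex nondecreasing function increases strictly once it leaves its minimum. This gives the next result.

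**Corollary 2.** *Under the hypotheses of Theorem 2, there is $p^*\in[4,\infty)$ such that the limit in (5) equals $\log M+\inf_{\mu,\theta}\psi_\mu(\theta)$ for $2<p\le p^*$. For $p>p^*$ the limit is strictly increasing, and it is $\log p+O(1)$ as $p\to\infty$.*

For two taps with equal radii, a closed form is accurate to within $0.2$ nat.

**Corollary 3.** *Let $k=1$, $\rho=(1,1)$ and $c_0c_1\ne0$. Then $0\le\Phi(b)-\log(\pi\Gamma)\le\log(2/\sqrt e)$, where*
$$\Gamma=\begin{cases}\max\{|c_0|,|c_1|\},&\cos\pi b\ge\min\{|c_0/c_1|,|c_1/c_0|\},\\[4pt]\dfrac{\sqrt{c_0^2+c_1^2-2|c_0c_1|\cos\pi b}}{\sin\pi b},&\text{otherwise.}\end{cases}$$

*Proof.* For $k=1$ the integral in Lemma 4 factorizes. Taking $b=0$ there gives
$$\psi_\mu(\theta)=\log\int_{\mathbb R}|q|^{-\theta}e^{-G_\mu(q,1)}\,dq,\qquad0<\theta<1.\tag{8}$$
The length of the support gives $e^{G_\mu(q,1)}\le2(1+|q|)$. Hence $\psi_\mu(\theta)\ge\log(\pi/\sin\pi\theta)$.

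For the uniform law on the square, the entropy of a trapezoidal density gives $e^{G_\mu(q,1)}=2e^{|q|/2}$ when $|q|\le1$. By scaling, $e^{G_\mu(q,1)}\ge\sqrt e\,(1+|q|)$ for all $q$. The smoothed laws $\mu^\delta\in\mathcal D$ of Section IV-A satisfy $G_{\mu^\delta}\ge G_\mu+\log(1-\delta)$. Letting $\delta\to0$ proves the claim with
$$\Gamma=\min_{0<\theta<1-b}\max\Big\{\frac{|c_0|}{\sin\pi\theta},\frac{|c_1|}{\sin\pi(\theta+b)}\Big\}.$$

In the first case, the minimum occurs where the sine under the larger coefficient is one. In the second, it occurs where the two terms agree. The sine law for a triangle with sides $|c_0|,|c_1|$ and included angle $\pi b$ then gives the formula. ∎

For this channel with $|c_0|\ne|c_1|$, the saturation level in [1, Sec. III] is $\log(M/\varepsilon)-\frac12\log(8e)+o(1)$. The true plateau is higher by at least $\log(\pi\sqrt{8e})$ nats, which exceeds $3.8$ bits.

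## IV. The code structure

### A. Three lemmas

The first lemma holds for all channel parameters.

**Lemma 1.** *Let $x$ be a random vector in $\mathbb R^n$ with $\mathbb E\|x\|^2\le nP$. Then*
$$C^*\ge\frac1m\inf I(x;Hx+z),$$
*where the infimum is over laws of $H$ on $\mathcal H$, with $x,H,z$ independent.*

*Proof.* See Appendix B. ∎

For the rest of this section and in Section V, assume the hypotheses of Theorem 2. Put
$$\Lambda=\log(1/\varepsilon),\qquad A=(p/2-1)\Lambda,\qquad\text{so that}\quad(1-b)A=\min\{A,\Lambda\}.$$
Multiply $x$ and $y$ by $\varepsilon$, and divide $\Delta$ by $\varepsilon$. The matrix $H$ is unchanged, the power becomes $e^{2A}$, and
$$y_t=(H_cx)_t+\varepsilon\big(\langle\Delta_t,x_{[t]}\rangle+z_t\big),\qquad|\Delta_{t,i}|\le\rho_i.\tag{9}$$

Write $\hat G_\mu(u)=h(\langle\Delta,u\rangle+z_1)$. Fix $\mu_0\in\mathcal D$. For $\mu\in\mathcal P(\rho)$ and $0<\delta\le1/2$, let $\mu^\delta\in\mathcal D$ be the law of $(1-\delta)\Delta+\delta\Delta'$, where $\Delta\sim\mu$ and $\Delta'\sim\mu_0$ are independent.

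**Lemma 2.**

*(i) Let $\mu\in\mathcal D$. Then $G_\mu$ is continuous, $G_\mu(\lambda u)=G_\mu(u)+\log|\lambda|$, and*
$$G_\mu(u)=\log\|u\|_\infty+O(1),\qquad G_\mu(u)\le\hat G_\mu(u)=(\log\|u\|_\infty)^++O(1).$$
*Also, $\hat G_\mu(u)-\hat G_\mu(u')\to0$ uniformly as $\|u-u'\|_\infty/\max\{1,\|u\|_\infty\}\to0$.*

*(ii) For fixed $\delta$, $G_{\mu^\delta}(u)$ is concave in $\mu$ and jointly continuous in $\mu\in\mathcal P(\rho)$ and $u\ne0$. There is $R_\delta$ such that $\hat G_\mu(u)\le G_{\mu^\delta}(u)+3\delta$ for all $\mu\in\mathcal P(\rho)$ and $\|u\|_\infty\ge R_\delta$.*

*Proof.* See Appendix D. ∎

Set $|\zeta_0|=\infty$ and $\zeta_{k+1}=0$. Call $j\in\{0,\dots,k\}$ a *corner* if $|\zeta_j|>|\zeta_{j+1}|$. For every $j$, choose $\tau_j\in(0,\infty)$ with $|\zeta_{j+1}|\le1/\tau_j\le|\zeta_j|$, with strict inequalities at corners. Jensen's formula gives
$$M\big(f(\tau_jD)\big)=M_j\tau_j^{\,j}.\tag{10}$$

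A *layout* is a sequence of disjoint intervals in $[n]$, called *runs*. Each run carries a corner, called its *lag*. If consecutive runs have lags $i$ and $j$, in that order, exactly $(i-j)^+$ slots separate them.

Let $T$ be the union of the runs, let $j(t)$ be the lag at $t\in T$, and put $S=\{t+j(t):t\in T\}$. The map $t\mapsto t+j(t)$ is increasing. Its image skips $(j-i)^+$ slots at a junction from lag $i$ to lag $j$.

**Lemma 3.** *For every $\delta>0$ there are $\ell_0$ and $\varepsilon_0>0$ with the following property. If all runs of a layout have length at least $\ell_0$ and $\varepsilon\le\varepsilon_0$, then every $H\in\mathcal H$ satisfies*
$$\log|\det H[S,T]|\ge\sum_{t\in T}\big(\log M_{j(t)}-\delta\big).$$

*Proof.* See Appendix E. ∎

### B. Choosing the ramps

A *type* $a=(j_a,s_a,\xi_a)$ consists of a corner and a ramp. A *plan* is a finitely supported probability distribution $\pi$ on types with $\sum_a\pi_as_a=0$. Its value against $\mu\in\mathcal D$ is
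$$\mathcal V(\pi,\mu)=\sum_a\pi_a\big(\log M_{j_a}+\varphi_\mu(s_a,\xi_a)-bj_as_a\big).$$

The function $\psi_\mu$ is convex, and $\log M_j$ is affine between consecutive corners. Thus the maximum in (4) is attained at a corner. Slopes of both signs are available, so Lagrange duality for the constraint $\sum_a\pi_as_a=0$ gives
$$\sup_\pi\mathcal V(\pi,\mu)=\inf_\theta\max_j\{\log M_j+\psi_\mu(\theta+jb)\}\ge\Phi(b).$$
Fix $\delta$. By Lemma 2(ii) and the minimax theorem (F2), some plan satisfies
$$\min_{\mu\in\mathcal P(\rho)}\mathcal V(\pi,\mu^\delta)>\Phi(b)-\delta.\tag{11}$$

We make two adjustments that preserve (11). First, let $j^*$ be the number of indices $l\in[k]$ with $|\zeta_l|>1$. It is a corner, and $M_{j^*}=M$. Replace $j_a$ by $j^*$ whenever $(j_a-j^*)s_a>0$. If $b=0$, replace every $j_a$ by $j^*$. These changes cannot decrease $\mathcal V$. Now every rising type has lag at most $j^*$, and every falling type has lag at least $j^*$.

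Second, perturb the weights, keeping $\sum_a\pi_as_a=0$, so that the numbers $\pi_a|s_a|$ are proportional to positive integers $N_a$. Then $\sum_aN_a\operatorname{sgn}s_a=0$. The plan is now fixed and does not depend on $\varepsilon$.

### C. The input and its rate

A run of type $a$ has length $\ell_a=\lfloor(A-2B)/|s_a|\rfloor$. It carries the symbols $e^{\lambda_t}\xi_t$, where $\xi$ is an independent copy of $\xi_a$. The exponent $\lambda_t$ is affine with slope $s_a$. It starts at $B$ if $s_a>0$ and at $A-B$ if $s_a<0$. Choose the constant $B$ so that every such symbol has magnitude in $[R_\delta,e^A]$.

A *frame* contains $N_a$ runs of each type $a$, alternately rising and falling. We repeat independent frames and fill the gaps required by a layout with zeros. By the first adjustment, gaps occur only after falling runs. The number $Z$ of zeros in a frame and the frame length $N$ are
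$$Z=-\sum_aN_aj_a\operatorname{sgn}s_a,\qquad N=Z+\sum_aN_a\ell_a.\tag{12}$$

Send a large number of frames after a delay $U$ that is uniform on $\{0,\dots,N-1\}$, and pad with zeros to a fixed length $n$. The power constraint holds. Since $U\to x\to y$ is a Markov chain, every tap law satisfies
$$\begin{aligned}I(x;y)&\ge I(x;y_S\mid U)\\&\ge h(y_S\mid U,H,z)-h(y_S\mid x,U)\\&=h(x_T\mid U)+\mathbb E\log|\det H[S,T]|-h(y_S\mid x,U).\end{aligned}\tag{13}$$
For small $\varepsilon$, Lemma 3 bounds the first two terms from below by a sum over runs. A run of type $a$ contributes
$$\sum_{t\text{ in the run}}\big(\bar h(\xi_a)+\lambda_t+\log M_{j_a}-\delta\big).\tag{14}$$

Let $\mu_t$ be the law of $\Delta_t$. Every window indexed by $S$ contains a run symbol, so Lemma 2(ii) gives
$$h(y_S\mid x,U)\le\sum_t\mathbb E\Big[\mathbf 1_{t\in S}\big(-\Lambda+G_{\mu_t^\delta}(x_{[t]})+3\delta\big)\Big].$$
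Because of the random delay, the pair $(\mathbf 1_{t\in S},x_{[t]})$ has the same law for all but $O(N)$ values of $t$. By concavity we may replace all the $\mu_t$ by one average law $\mu$. The error stays bounded as the number of frames grows.

Let $t$ lie in a run of type $a$. If the window at $t+j_a$ lies inside that run, then
$$\mathbb E\,G_{\mu^\delta}(x_{[t+j_a]})=\lambda_t+j_as_a+\bar h(\xi_a)-\varphi_{\mu^\delta}(s_a,\xi_a).\tag{15}$$
At most $k$ windows per run are exceptions. Their nonzero entries have magnitude $e^{\lambda_t+O(1)}$, so (15) holds for them up to $O(1)$, uniformly in $\mu$ and $\varepsilon$.

Combine (13)–(15), let the number of frames grow, and apply Lemma 1:
$$C^*\ge\min_\mu\frac1N\sum_aN_a\ell_a\big(\Lambda-j_as_a+\log M_{j_a}+\varphi_{\mu^\delta}(s_a,\xi_a)-4\delta\big)-O(1/N).$$

By (12), $-\sum_aN_a\ell_aj_as_a=ZA+O(1)$. Moreover $Z\Lambda=(1-b)ZA$, because $Z=0$ when $b=0$. Hence
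$$\sum_aN_a\ell_a(\Lambda-j_as_a)=N\Lambda+bZA+O(1)=N\Lambda-b\sum_aN_a\ell_aj_as_a+O(1).$$
As $\varepsilon\to0$, we have $N\to\infty$ and $N_a\ell_a/N\to\pi_a$. By (11),
$$\liminf_{\varepsilon\to0}(C^*-\Lambda)\ge\Phi(b)-5\delta.$$
Letting $\delta\to0$ proves the lower bound in Theorem 2.

## V. Converse analysis

### A. An integral formula

For a sequence of nonzero reals $x_t$, put
$$q_t=\frac{x_t}{x_{t-1}},\qquad u_t=\log|x_t|,\qquad v_t=\max_{0\le l\le k}u_{t-l},\qquad V_t=\frac1k\sum_{i=1}^k\max_{0\le l<i}u_{t-l}.$$
For $\mu\in\mathcal D$, any $b\in[0,1)$, $0<\theta<k(1-b)$ and $0\le j\le k$, define
$$F_t=bv_t+(1-b)u_t-G_\mu(x_{[t]})-\theta(V_t-V_{t-1}),\qquad F_{t,j}=F_t+b(u_{t-j}-v_t).$$
These quantities are unchanged when $x$ is scaled. They are therefore continuous functions of $q_t,\dots,q_{t-k+1}$. Let $\kappa=\min\{\theta/k,\,1-b-\theta/k\}>0$.

**Lemma 4.** *There is a constant $K_\mu$, depending only on $\mu$, such that*
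$$F_{t,j}\le F_t\le K_\mu-\kappa\big|\log|q_t|\big|.\tag{16}$$
*Moreover,*
$$\lim_{\ell\to\infty}\frac1\ell\log\int\exp\Big(\sum_{t=k}^\ell F_{t,j}-\kappa\sum_{t=1}^{k-1}\big|\log|q_t|\big|\Big)\prod_{t=1}^\ell\frac{dq_t}{|q_t|}=\psi_\mu(\theta+jb).\tag{17}$$

*Proof.* See Appendix F. ∎

Now let $b$ be as in (5). Fix $b'\in(b,1)$, $\mu\in\mathcal D$ and $0<\theta<k(1-b')$. From here on, $F_t$, $F_{t,j}$ and $\kappa$ are formed with $b'$. We shall prove
$$\limsup_{\varepsilon\to0}(C^*-\Lambda)\le\Phi':=\max_j\{\log M_j+\psi_\mu(\theta+jb')\}.\tag{18}$$
Since $(1-b')A/\Lambda$ is a constant less than one, there is a fixed $\chi>0$ with
$$(1-b')(A+\chi\Lambda)\le(1-2\chi)\Lambda.\tag{19}$$
Let the $\Delta_t$ in (9) be i.i.d. with law $\mu$, and let $x$ be the codeword of a uniform message. By Fano's inequality, it suffices to bound $I(x;y)/n$.

### B. Reduction to a sum over minors

Let $1/\delta$ be an integer. Partition $[-1,1]$ into intervals of length $\delta$, and cut the rest of the line at the points $\pm(1+\delta)^i$, $i\ge1$. Let $Q=\prod_tQ_t$ be the resulting cell that contains $x$. Let $J_t$ be the integer nearest to $\delta z_t$. Then $\mathsf H(J_t)\to0$ as $\delta\to0$.

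Given $(Q,J)$, the output lies in a translate of $H_cQ+\prod_t[0,w_t]$. Here $w_t$ depends only on $Q$, and throughout $Q$ we have
$$w_t\le K_\delta\,\varepsilon\,e^{v_t^+},\qquad|Q_t|\ge\tfrac\delta2e^{u_t^+}.$$
The positive parts are well defined even if $x$ has zero entries. By (F5), this set has volume
$$\operatorname{Vol}(Q)=\sum_{S,T}|\det H_c[S,T]|\prod_{t\in T}|Q_t|\prod_{t\in S^c}w_t.$$
The sum is over all $S\subset[m]$ and $T\subset[n]$ with $|S|=|T|$. Both complements $S^c,T^c$ are taken in $[m]$, and their common size is denoted by $d$. Note that $d\ge k\ge1$.

The outputs are independent given $x$. Thus
$$I(x;y)\le m\Lambda+m\mathsf H(J_1)+\mathsf H(Q)+\mathbb E\Big[\log\operatorname{Vol}(Q)-\sum_{t=1}^m\hat G_\mu(x_{[t]})\Big].$$
The power constraint enters through
$$\Pi(x)=\sum_{t=1}^m(v_t-A-\chi\Lambda)^+.$$
Since $a^+\le e^{2a}$, we have $\mathbb E\Pi(x)\le(k+1)n\varepsilon^{2\chi}$.

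Add and subtract $\mathbb E\Pi(x)$. Then use the inequality $\mathsf H(Q)+\mathbb E\log W(Q)\le\log\sum_QW(Q)$, which holds for every positive function $W$. By Lemma 2(i), the quantity $\sum_t\hat G_\mu(x_{[t]})+\Pi(x)$ varies within a cell by at most $m\,o_\delta(1)$. Here $o_\delta(1)$ tends to zero with $\delta$, uniformly in $n$ and $\varepsilon$. We may therefore bound the sum over cells by an integral:
$$I(x;y)\le m\Lambda+m\,o_\delta(1)+(k+1)n\varepsilon^{2\chi}+\log\sum_{S,T}K_\delta^{\,d}\,|\det H_c[S,T]|\,\mathcal I(S,T),\tag{20}$$
where
$$\mathcal I(S,T)=\int_{\mathbb R^n}\exp\Big(\sum_{t\in S^c}(v_t^+-\Lambda)-\sum_{t\in T^c}u_t^+-\sum_{t=1}^m\hat G_\mu(x_{[t]})-\Pi(x)\Big)dx.$$

### C. Bounding the integral

In $\mathcal I(S,T)$, extend $x$ outside $[n]$ by ones instead of zeros. This leaves $u_t^+$, $v_t^+$ and $\Pi$ unchanged. By Lemma 2(i), it changes the exponent by $O(1)$. Now $u_t=0$ outside $[n]$, and $V_0=V_m=0$.

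For $t\in S$, use $\hat G_\mu\ge G_\mu$. For $t\in T^c$, use $u_t^+\ge b'u_t$. For $t\in S^c$, Lemma 2(i) and (19) give
$$v_t^+-\hat G_\mu(x_{[t]})\le v_t-G_\mu(x_{[t]})+K,$$
$$v_t-(v_t-A-\chi\Lambda)^+-\Lambda=\min\{v_t,A+\chi\Lambda\}-\Lambda\le b'v_t-2\chi\Lambda.$$
Since $dx=\prod_{t\le n}e^{u_t}\,dq_t/|q_t|$, we obtain
$$\mathcal I(S,T)\le(K\varepsilon^{2\chi})^d\int e^{\mathcal E}\prod_{t=1}^n\frac{dq_t}{|q_t|},$$
where
$$\mathcal E=\sum_{t=1}^m\big(u_t-G_\mu(x_{[t]})\big)+b'\sum_{t\in S^c}v_t-b'\sum_{t\in T^c}u_t.$$

Only nonzero minors matter. For such a minor, some bijection $\sigma:S\to T$ satisfies $0\le t-\sigma(t)\le k$. Exchanging the images of an inverted pair preserves this property, so we may take $\sigma$ increasing. Telescoping the $V_t$ gives the identity
$$\mathcal E=\sum_{t\in S}F_{t,\,t-\sigma(t)}+\sum_{t\in S^c}F_t.\tag{21}$$

Put
$$j_t=|T\cap[1,t)|-|S\cap[1,t)|.$$
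This counts the $t'\in S$ with $\sigma(t')<t\le t'$, so $0\le j_t\le k$.

Cut $[n]$ into blocks of length $\ell\ge k$, the last possibly shorter. Call a block *good* if it has full length and no element of $S^c\cup T^c$ is within distance $k$ of it. All but $O(\ell d)$ slots of $[m]$ lie in good blocks. On a good block and the next $k$ slots, $j_t$ has a constant value $j$. For $t$ in that block, $\sigma(t)$ is the $j$-th predecessor of $t$ in $T$, which is $t-j$.

Apply (16) to the first $k-1$ terms of each good block in (21), and to every term outside the good blocks. The integral then factorizes. By (17), for large $\ell$ a good block with value $j$ contributes at most
$$\exp\big(\ell(\psi_\mu(\theta+jb')+\delta)\big).\tag{22}$$
Every other slot contributes at most a constant factor.

### D. Bounding the minor

Put $\omega_t=\prod_{i\le t}\tau_{j_i}$ and $\tilde H_{t,t'}=[H_c]_{t,t'}\,\omega_t/\omega_{t'}$. Since $|S\cap[t,m]|-|T\cap[t,m]|=j_t$,
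$$\det H_c[S,T]=\det\tilde H[S,T]\prod_{t=1}^m\tau_{j_t}^{-j_t}.\tag{23}$$

Group the columns in $T$ into good blocks and single columns. By the Hadamard–Fischer inequality, $|\det\tilde H[S,T]|$ is at most the product of the square roots of the Gram determinants of these groups. Restoring the rows in $S^c$ can only increase each Gram determinant.

Single columns have bounded norm. The columns of a good block with value $j$ form the full convolution matrix of $f(\tau_jD)$. By (F3) and (10), for large $\ell$ they contribute at most $(M_j\tau_j^{\,j}e^\delta)^\ell$. The powers of $\tau_j$ cancel in (23).

Fix $\ell$ large enough for this estimate and for (22). Each summand in (20) is then at most
$$e^{n(\Phi'+2\delta)}\big(K\varepsilon^{2\chi}\big)^d,$$
where $K$ may depend on $\delta$ and $\ell$ but not on $n$ or $\varepsilon$. Finally,
$$\sum_d\binom md^2\big(K\varepsilon^{2\chi}\big)^d\le\big(1+\sqrt K\,\varepsilon^\chi\big)^{2m}.$$
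Divide (20) by $n$, and let $n\to\infty$, $\varepsilon\to0$ and $\delta\to0$ in that order. This proves (18).

Now take the infimum over $\mu$ and $\theta$, and let $b'\downarrow b$. Proposition 2 gives $\limsup(C^*-\Lambda)\le\Phi(b)$, which completes the proof of Theorem 2. ∎

## VI. Summary and concluding remarks

Suppose that $\alpha>0$, $c_0c_k\ne0$ and $r=\varepsilon\rho$ with all $\rho_i>0$. Theorems 1 and 2 then determine the capacity up to $o(1)$ along $P=\varepsilon^{-p}$ for every fixed $p$. The loss vanishes for $p<2$ and tends to $L(\rho)$ at $p=2$. The capacity then stays on a plateau until $p=p^*\ge4$, after which it grows again.

The construction shows how zero symbols help in this regime. Each inserted zero gives up about $\Lambda$ nats. In return, the receiver can discard an output near a peak, which gains about $A$ nats. The exchange can pay only if $A>\Lambda$, that is, if $p>4$.

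Two questions remain open. We have not found $p^*$ in closed form, and Theorem 2 does not cover the limit $P\to\infty$ at fixed radii.

## Appendix A; Standard results

**(F1) Arbitrarily varying channels [9].** Let $W(\cdot|x,s)$ have finite input, state and output alphabets. Suppose that no stochastic matrix $U$ satisfies
$$\sum_sW(\cdot|x,s)U(s|x')=\sum_sW(\cdot|x',s)U(s|x)\quad\text{for all }x,x'.$$
Impose a positive constraint on an input cost whose minimum is zero. Then the deterministic-code capacity under average error is $\max\min I$. The maximum is over input laws that meet the constraint, and the minimum is over the convex hull of the channels.

**(F2) Minimax [12].** Let $X$ be compact and convex, and let $Y$ be convex. If a real function is continuous and convex on $X$ and concave on $Y$, then $\min_X\sup_Y=\sup_Y\min_X$.

**(F3) Szegő's theorems [13], [10, Thm. 2.11].** If $B_\ell$ is the full convolution matrix, with $\ell$ columns, of a nonzero real polynomial $g$, then $\det(B_\ell^TB_\ell)^{1/(2\ell)}\to M(g)$. If a Laurent polynomial $g$ has no zero on the unit circle and has winding number zero, its square Toeplitz sections satisfy $|\det T_\ell(g)|^{1/\ell}\to M(g)$.

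**(F4) Variational principle.** Let $\nu$ be a probability measure on a Polish space. Let $F$ be a continuous function of $k$ coordinates that is bounded above. Then
$$\lim_{\ell\to\infty}\frac1\ell\log\int e^{\sum_{t=k}^\ell F(q_t,\dots,q_{t-k+1})}\,d\nu^{\otimes\ell}=\sup_q\{\mathbb EF-\bar D(q\|\nu)\}.$$
Here $q$ is stationary and $\bar D$ is its relative entropy rate. The supremum may be restricted to ergodic $q$. The lower bound is Jensen's inequality. The upper bound is Varadhan's upper bound applied to the process-level large deviation principle [14, Secs. 4.3 and 6.5]. For the ergodic decomposition, see [15, Sec. 5.4].

**(F5) Volume of a sum of segments [16].** The volume of $\sum_i[0,1]g_i\subset\mathbb R^m$ is the sum of $|\det(g_{i_1},\dots,g_{i_m})|$ over all $i_1<\dots<i_m$.

## Appendix B; Proof of Lemma 1

If $|c_i|\le r_i$ for every $i$, then $0\in\mathcal H$ and the infimum is zero. So assume $|c_i|>r_i$ for some $i$. Appending $k$ zeros to each block of $n$ inputs gives a memoryless arbitrarily varying channel with state $H\in\mathcal H$.

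Round the input towards zero, and the output downwards, to the grid $2^{-l}\mathbb Z$. Clip both to $[-l,l]$. The input power does not increase. The laws on $\mathcal H$ form a weakly compact set, and mutual information is weakly lower semicontinuous. Passing to a convergent subsequence of nearly minimizing laws shows that the lower limit of the quantized infima, as $l\to\infty$, is at least $\inf I(x;Hx+z)$.

Fix $l$, and add the letters $0$ and $\pm(1,0,\dots,0)$ to the input alphabet. As the law of $H$ varies, the transition matrices form a compact convex set. Enclose it in an arbitrarily close polytope of stochastic matrices, and regard the vertices as states. A code for this finite channel also works for every sequence of original states. By continuity, the minimum mutual information changes arbitrarily little.

Under the two inputs $\pm(1,0,\dots,0)$, the probability of $y_{1+i}\ge0$ lies on opposite sides of $1/2$, with a uniform margin. This persists throughout a sufficiently close polytope, so the hypothesis of (F1) holds. Apply (F1) with cost $\|x\|^2$ and divide by the block length $m$. ∎

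## Appendix C; Proofs of Proposition 1 and Theorem 1

Put $E=H-H_c$. As in [1], the absolute row and column sums give $\|E\|\le r_s$. Parseval's identity gives $\alpha\|x\|\le\|H_cx\|\le\beta\|x\|$.

### A. Proposition 1

Take $x\sim\mathrm N(0,\Sigma_n)$. Then $I(x;y)\ge h(y|H)-h(Ex+z)$, and
$$\mathbb E\|Ex+z\|^2\le m+r_s^2\operatorname{tr}\Sigma_n.$$
The Gaussian entropy bound and Lemma 1 give (6).

Next, $\|H^TH-H_c^TH_c\|\le r_s(r_s+2\beta)$. Hence
$$I+\Sigma_n^{1/2}H^TH\Sigma_n^{1/2}\succeq(1-\phi_n)\big(I+\Sigma_n^{1/2}H_c^TH_c\Sigma_n^{1/2}\big).$$
The comparison with $C^*_{LB}$ now follows from $r_s^2\le(k+1)\|r\|^2$ and $\frac12\log(1+a)\le\log(1+a/2)$. Replacing $1/(2m)$ by $1/(2n)$ in (6) changes its value by $O(1/n)$. ∎

### B. Two lower bounds

Let $\eta=r_s/\alpha\le1/2$, $a=\sqrt P\,r$ and $L=L(a)$. We have $\|Hx\|\ge(1-\eta)\|H_cx\|$. Water-filling in (6) therefore gives
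$$C^*\ge C_0^*+\log(1-\eta)-\tfrac12\log(1+r_s^2P).\tag{24}$$

Next take $x=\sqrt P(\xi_1,\dots,\xi_n)$, with $\xi$ as in (2). Decomposing $y$ along the range of $H$ and its orthogonal complement gives
$$h(y)\ge h(y|H)\ge h(x)+\tfrac12\log\det(H_c^TH_c)+n\log(1-\eta)+\tfrac k2\log(2\pi e).$$
If $\mu_t$ is the law of $\sqrt P\Delta_t$, then
$$\begin{aligned}h(y|x)&\le\tfrac m2\log(2\pi e)+\sum_t\mathbb E\,g_{\mu_t}(x_{[t]}/\sqrt P)\\&\le\tfrac m2\log(2\pi e)+n\max_\mu\mathbb E\,g_\mu(\xi_{[0]})+O(1).\end{aligned}$$

The expression in braces in (2) is affine in the law of $\xi$ and concave in $\mu$. It is continuous in $\mu$ by dominated convergence, since $0\le g_\mu(u)\le\frac12\log(1+\|a\|^2\|u\|^2)$. Thus (F2) allows us to exchange the maximum and the infimum. Lemma 1 and (F3) give
$$C^*\ge\log(M\sqrt P)-L+\log(1-\eta).\tag{25}$$

### C. An upper bound

We need two properties of $g_\mu$. Since $g_\mu(u)=I(\Delta;\langle\Delta,u\rangle+z_1)$, data processing gives $g_\mu(u/\gamma)\le g_\mu(u)$ for $\gamma\ge1$. Also,
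$$|g_\mu(u')-g_\mu(u)|\le\sum_ia_i|u_i'-u_i|.\tag{26}$$
Indeed, the derivative of $g_\mu$ along the segment from $u$ to $u'$ is $-\mathbb E[\langle\Delta,u'-u\rangle(\log p_Y)'(Y)]$, where $Y$ is the corresponding noisy output. The Fisher information of $Y$ is at most one, so the Cauchy–Schwarz inequality gives (26).

Let $\mu$ attain the maximum in (2), and let the vectors $\sqrt P\Delta_t$ be i.i.d. with law $\mu$. For any admissible input, set $\tilde x=(H_c^TH_c)^{-1}H_c^Ty$. Then
$$\mathbb E\|\tilde x-x\|^2\le\frac{n(1+r_s^2P)}{\alpha^2},\qquad\mathbb E\|\tilde x\|^2\le nP\gamma^2,\qquad\gamma^2:=(1+\eta)^2+\frac1{\alpha^2P}.$$
The part of $y$ orthogonal to the range of $H_c$ has dimension $k$ and second moment $O(n)$. By (F3),
$$h(y)\le h(\tilde x)+n\log M+o(n).$$
The two properties of $g_\mu$ give
$$h(y|x)\ge\tfrac n2\log(2\pi e)+\sum_{t=k+1}^n\mathbb E\,g_\mu\Big(\frac{\tilde x_{[t]}}{\gamma\sqrt P}\Big)-n\eta\sqrt{1+r_s^2P}.$$

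Stationarize $\tilde x/(\gamma\sqrt P)$. The resulting process is admissible in (2), and the $k$ windows that cross a block boundary contribute $O(\log n)$ per block. Fano's inequality now yields
$$C^*\le\log(M\sqrt P)-L+\log\gamma+\eta\sqrt{1+r_s^2P}.\tag{27}$$

### D. Combining the bounds

Note that $\log(1-\eta)\ge-3\eta/2$. We distinguish two cases.

1. If $\alpha^2P<1/\eta$, then $r_s^2P<\eta$, and (7) gives $0\le L\le\eta/2$. Now (3) follows from (24) and $C^*\le C_0^*$.

2. If $\alpha^2P\ge1/\eta$, then $\log\gamma\le3\eta/2$. The water-filling formula and Jensen's inequality give
$$0\le C_0^*-\log(M\sqrt P)\le\tfrac12\log\Big(1+\frac1{\alpha^2P}\Big)\le\frac\eta2.$$
Now (3) follows from (25) and (27). ∎

## Appendix D; Proof of Lemma 2

Let $\mu\in\mathcal D$. Near any $(u,\sigma)\ne0$, the densities of $\langle\Delta,u\rangle+\sigma z_1$ are uniformly bounded, have uniform Gaussian tail bounds, and are pointwise continuous in $(u,\sigma)$. By dominated convergence, their entropy is continuous on $\mathbb R^{k+2}\setminus\{0\}$. Scaling $(u,\sigma)$ by $\lambda$ adds $\log|\lambda|$ to it. Boundedness and uniform continuity on a compact annulus give the estimates in (i). The inequality $G_\mu\le\hat G_\mu$ holds because independent noise cannot reduce entropy.

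The same dominated convergence argument gives the continuity in (ii). Concavity holds because $\mu\mapsto\mu^\delta$ is affine.

Finally, put $W=\langle\Delta,u\rangle$ and $W'=\frac\delta{1-\delta}\langle\Delta',u\rangle$. Data processing gives $I(z_1;W+W'+z_1)\le I(z_1;W'+z_1)$. Thus
$$h(W+z_1)\le h(W+W'+z_1)\le h(W+W')+\big(h(W'+z_1)-h(W')\big).$$
The first term on the right is $G_{\mu^\delta}(u)-\log(1-\delta)\le G_{\mu^\delta}(u)+2\delta$. The difference in parentheses does not involve $\mu$. By scaling and the continuity just proved, it tends to zero as $\|u\|_\infty\to\infty$. ∎

## Appendix E; Proof of Lemma 3

Choose positive weights with $\omega_t/\omega_{t-1}=\tau_{j(t)}$ on $T$ and $\omega_t=\omega_{t-1}$ elsewhere. For $t,t'\in T$, put
$$[B_H]_{t,t'}=H_{t+j(t),t'}\,\omega_t/\omega_{t'}.$$
Then $\det B_H=\det H[S,T]$. Write $B_c$ for $B_{H_c}$. These matrices have bandwidth at most $k$ and bounded entries. In the maximum row-sum norm, $\|B_H-B_c\|_\infty\le K\varepsilon$.

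### A. Uniform invertibility

We claim that $\|B_c^{-1}\|_\infty\le K$ for all layouts with sufficiently long runs. Otherwise there are layouts whose shortest run grows without bound, and vectors $w$ with $\|w\|_\infty=1$ and $\|B_cw\|_\infty\to0$.

Translate so that $|w_0|=1$, and normalize $\omega_0=1$. Put $x_t=w_t/\omega_t$ on $T$ and $x_t=0$ elsewhere. Along a subsequence, the layouts and the sequences $x$ converge pointwise. The limiting layout has at most one junction or end. The limit $x$ is nonzero, the sequence $\omega_tx_t$ is bounded, and $f(D)x$ vanishes on $S$. Here $D$ acts as the unit delay.

Let $i$ and $j$ be the lags on the far left and the far right. If the layout ends on the left, set $i=0$. If it ends on the right, set $j=k$. In every case, $f(D)x$ vanishes outside $(j-i)^+$ consecutive slots.

On each tail, $x$ is a combination of the modes $t^a\zeta_l^t$ of the recurrence $f(D)x=0$. Since $\omega_tx_t$ is bounded and $i,j$ are corners, only roots with $l\le i$ occur on the left, and only roots with $l>j$ occur on the right. This also holds at an end, where the tail is zero.

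Suppose $i\le j$. The sequence
$$x'=\prod_{l\le i\ \text{or}\ l>j}(1-\zeta_lD)\,x$$
has finite support. The remaining factor of $f$ has degree $j-i$ and nonzero end coefficients. If $x'\ne0$, the support of $f(D)x$ therefore spans at least $j-i+1$ slots, which is impossible. So $f(D)x=0$ on all of $\mathbb Z$. The two tail conditions then exclude every mode, and $x=0$.

Suppose $i>j$. Then $f(D)x=0$ on $\mathbb Z$, and only roots with $j<l\le i$ occur. Hence $x$ satisfies a recurrence of order $i-j$. It also vanishes on the $i-j$ consecutive slots of the gap, so again $x=0$.

Both cases contradict $x\ne0$, and the claim follows.

### B. The determinant

Let $B_0$ be the block-diagonal part of $B_c$, with one block per run. A block of lag $j$ is Toeplitz with symbol $(\tau_jD)^{-j}f(\tau_jD)$. This symbol has no zero on the unit circle, has winding number zero, and has Mahler measure $M_j$ by (10). By (F3), for sufficiently long runs,
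$$\log|\det B_0|\ge\sum_{t\in T}\big(\log M_{j(t)}-\delta/3\big).$$

The matrix $(B_0-B_c)B_c^{-1}$ has bounded eigenvalues and rank at most $2k$ times the number of runs. Hence
$$|\det B_0|\le K^{|T|/\ell_0}\,|\det B_c|.$$
Every eigenvalue of $(B_H-B_c)B_c^{-1}$ has modulus at most $K\varepsilon$. Hence
$$|\det B_H|\ge(1-K\varepsilon)^{|T|}\,|\det B_c|.$$
These three inequalities prove the lemma for large $\ell_0$ and small $\varepsilon_0$. ∎

## Appendix F; Proofs of Lemma 4 and Proposition 2

### A. Lemma 4

Write $v_t^{(i)}=\max_{0\le l<i}u_{t-l}$ and $\gamma_i=v_t^{(i)}-v_{t-1}^{(i)}$. Since $v_t^{(i+1)}=\max\{v_t^{(i)},v_{t-1}^{(i)}\}$, we have $v_t-u_t=\sum_{i=1}^k(-\gamma_i)^+$. Therefore
$$F_t=v_t-G_\mu(x_{[t]})-\sum_{i=1}^k\Big((1-b)(-\gamma_i)^++\frac\theta k\gamma_i\Big)\le K_\mu-\kappa\sum_{i=1}^k|\gamma_i|.$$
As $\gamma_1=\log|q_t|$ and $u_{t-j}\le v_t$, this proves (16).

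Apply (F4) on $\mathbb R\setminus\{0\}$ to $F_{t,j}+\kappa\big|\log|q_t|\big|$, with $\nu$ proportional to $e^{-\kappa|\log|q||}\,dq/|q|$. Finite relative entropy rate forces $\log|q_0|$ to be integrable, because $\log|q|$ has an exponential moment under $\nu$.

Put $s(q)=\mathbb E\log|q_0|$, and let $\bar h_\times$ denote entropy rate relative to $dq/|q|$. The process $V_t-u_t$ is stationary and integrable, so $\mathbb E(V_t-V_{t-1})=s(q)$. Also $\mathbb E(u_t-u_{t-j})=js(q)$. The limit in (17) is therefore
$$\sup_q\{\Omega(q)-(\theta+jb)s(q)\},\qquad\Omega(q):=\bar h_\times(q)+\mathbb E\big[u_0-G_\mu(x_{[0]})\big].\tag{28}$$
The supremum is over stationary $q$, or equivalently ergodic $q$, with finite entropy rate and integrable $\log|q_0|$. We show that it equals $\psi_\mu(\theta+jb)$.

Given a ramp $(s,\xi)$, put $q_t=e^s\xi_t/\xi_{t-1}$. Then $s(q)=s$. Conditioning on $\xi_0$ gives
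$$\bar h_\times(q)\ge\bar h_\times(\xi)=\bar h(\xi)-\mathbb E\log|\xi_0|.$$
Thus $\Omega(q)\ge\varphi_\mu(s,\xi)$, and (28) is at least $\psi_\mu(\theta+jb)$.

Conversely, let $q$ be ergodic. Choose $s\ne0$ with $|s-s(q)|\le1/\ell$, and stationarize the block
$$\xi_t=e^{-st}q_1\cdots q_t,\qquad1\le t\le\ell.$$
The map from $q$ to this block preserves the reference measure, so $\bar h_\times(\xi)\ge\bar h_\times(q)$.

Inside a block, the sequence $e^{st}\xi_t$ has ratios $q_t$. At a block boundary, the ratio has the extra factor $1/\xi_\ell$, and $\mathbb E\big|\log|\xi_\ell|\big|=o(\ell)$ by the $L^1$ ergodic theorem. Lemma 2(i) gives
$$|u_t-G_\mu(x_{[t]})|\le K_\mu+\sum_{i=0}^{k-1}\big|\log|q_{t-i}|\big|.$$
Hence the boundary windows contribute $o(\ell)$ per block, and $\varphi_\mu(s,\xi)\ge\Omega(q)-o(1)$.

To obtain a ramp, condition each block on $\max_t\big|\log|\xi_t|\big|\le R$. For fixed $\ell$, the block entropy and the window expectations converge as $R\to\infty$, by dominated convergence. This proves the reverse inequality. ∎

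### B. Proposition 2

Let $\rho_s=\sum_i\rho_i$. The length of the support gives $G_\mu(u)\le\log(2\rho_s\|u\|_\infty)$ for every $\mu\in\mathcal D$.

Take $\log\xi_t$ i.i.d. and uniform on $[0,s]$, so that $\bar h(\xi)=\log s+\mathbb E\log\xi_0$. With slope $s$, the first entry of each window is the largest. With slope $-s$, the last entry is the largest. These two ramps give
$$\psi_\mu(\theta)\ge\log\frac s{2\rho_s}-s\min\{\theta,k-\theta\}\qquad\text{for all }s>0.\tag{29}$$
Thus $\psi_\mu=\infty$ outside $(0,k)$, which proves the restriction on $\theta$.

At least one of $\theta$ and $k-(\theta+kb)$ is at most $k(1-b)/2$. Taking $s=1/(1-b)$ in (29) gives $\Phi(b)\ge\log\frac1{1-b}-K$.

For the opposite bound, take $\mu=\mu_0$ and $\theta=k(1-b)/2$. Then $\kappa=(1-b)/2$, and Lemma 4 gives $\psi_\mu(\theta+jb)\le K_\mu+\log(4/\kappa)$ for every $j$. Hence $\Phi(b)\le\log\frac1{1-b}+K$.

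Entropy is concave, so $\psi_\mu(\theta)$ is jointly convex in $(\mu,\theta)$. It follows that $\Phi$ is convex. Keeping only an index with $M_j=M$ in (4) shows that $\Phi(b)\ge\Phi(0)$. A finite convex function on $[0,1)$ that is minimized at zero is nondecreasing and continuous. ∎
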